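\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\calclayout

\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\co}{\mathrm{co\,}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[De Pierro's conjecture in general position]{De Pierro's conjecture for convex sets in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pierro conjectured that under-relaxed cyclic projections reach a least squares solution in two ways: through their limit cycles as the relaxation parameter tends to zero, and in a single run with vanishing parameters $\lambda_k$. The counterexample of Cominetti, Roshchina and Williamson relies on an exact alignment of three sets. We ask whether the conjecture is restored by slightly translating the sets, and show that it is not. For each convex sequence $\lambda_k\downarrow0$ which is not $O(k^{-1/3})$ we construct three compact convex sets in $\R^4$ such that, after \emph{every} small translation, the run diverges although the cycles converge. Both the dimension and the rate are sharp. For the cycles, category and measure give opposite answers: they converge for a Baire generic translation, and may diverge for almost every small one.
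\end{abstract}

\maketitle

\section{Introduction}

Let $C_1,\dots,C_m$ be nonempty compact convex sets in $\HH=\R^n$, possibly without a common point. We shall allow the sets to move, so for $a=(a_1,\dots,a_m)\in\HH^m$ we consider the translates $C_i+a_i$ and their set of least squares solutions
$$
S(a)=\argmin_{x\in\HH}F(x,a),\qquad F(x,a)=\tfrac12\sum_{i=1}^m d(x,C_i+a_i)^2 .
$$
Cyclic projections do not solve this problem. In fact, for $m\geq3$ their cycles admit no variational characterisation \cite{BCC12}. Two remedies, both based on shortening the steps, were discussed by De Pierro \cite{DeP}.

The first is to fix $\eps\in(0,1]$ and iterate the nonexpansive map
$$
R_a^\eps=\big((1-\eps)\mathrm{Id}+\eps\Pi_{C_m+a_m}\big)\circ\dots\circ\big((1-\eps)\mathrm{Id}+\eps\Pi_{C_1+a_1}\big),
$$
where $\Pi_C$ is the projection onto $C$. From a starting point $u_0$ the iterates converge to a fixed point $u^\eps$. The $m$ points visited during a loop from $u^\eps$ form an \emph{$\eps$-cycle}. This cycle has diameter $O(\eps)$, so its convergence amounts to the existence of
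\begin{equation}\label{eq:A}
\bar u=\lim_{\eps\downarrow0}u^\eps .
\end{equation}
The second is to take $\lambda_k\to0$ with $\sum_k\lambda_k=\infty$, to set $v_0=u_0$ and
$$
v_{km+i}=(1-\lambda_{km+i})\,v_{km+i-1}+\lambda_{km+i}\,\Pi_{C_i+a_i}(v_{km+i-1}),\qquad i=1,\dots,m,
$$
and to look for
\begin{equation}\label{eq:B}
\bar v=\lim_{k\to\infty}v_k .
\end{equation}
For compact sets the conjecture, as formulated in \cite{CRW}, reads as follows.

\begin{conjecture}[De Pierro \cite{DeP}]\label{conj}
For every starting point the limits \eqref{eq:A} and \eqref{eq:B} exist and belong to $S(a)$.
\end{conjecture}

The limit \eqref{eq:A} was obtained for affine subspaces in \cite{CEG,BE}; see \cite{CZ} for a survey. Baillon, Combettes and Cominetti \cite[Theorem 3.4 in the arXiv version]{BCC14} proved that it exists and lies in $S(a)$, for every $u_0$, whenever
\begin{equation}\label{eq:stab}
\lim_{\eps\downarrow0}d(z,\Fix R^\eps_a)=0\qquad\text{for all }z\in S(a).
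\end{equation}
(Their other hypotheses are automatic for compact sets in $\R^n$.) Cominetti, Roshchina and Williamson \cite{CRW} then disproved Conjecture~\ref{conj} with two segments and the convex hull of a zig-zag path on a cylinder in $\R^3$. Their cycles oscillate, and from this they deduce that \eqref{eq:B} fails for a sequence $\lambda_k$ adapted to the example.

That example is fragile. The least squares solutions must face the one segment at which the zig-zag accumulates, and a small horizontal shift makes the solution unique and the cycles convergent. Noise in the right-hand sides of constraints typically translates the sets, and generic translations are known to remove other degeneracies of projection methods \cite[Theorem 7.1]{DIL}. We therefore ask:
\begin{center}
\emph{Can Conjecture~\ref{conj} always be restored by an arbitrarily small translation?}
\end{center}

We call $(\lambda_k)$ \emph{admissible} if it lies in $(0,1]$, is nonincreasing, tends to $0$ and is not summable. We call it \emph{convex} if $\lambda_k-\lambda_{k+1}$ is eventually nonincreasing, as happens for $k^{-p}$ and $1/\log(k+2)$. Our main result answers the question in the negative.

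\begin{theorem}\label{thm:open}
Let $(\lambda_k)$ be admissible and convex, with $\sup_k k\lambda_k^3=\infty$. There exist compact convex sets $C_1,C_2,C_3\subseteq\R^4$ and a ball $U$ centred at $0\in(\R^4)^3$ such that, for every $a\in U$ and every starting point, the limit \eqref{eq:B} does not exist. For all these translations \eqref{eq:stab} holds, so that the limit \eqref{eq:A} does exist.
\end{theorem}

In particular the first half of the conjecture does not imply the second, even under condition \eqref{eq:stab}. The next two theorems show that neither the rate nor the dimension can be improved, and settle the question for the cycles.

\begin{theorem}\label{thm:ae}
Let $(\lambda_k)$ be admissible, with $\sup_k k\lambda_k^3<\infty$, and let $C_1,\dots,C_m\subseteq\R^n$ be compact and convex. For Lebesgue almost every $a\in\HH^m$ the limit \eqref{eq:B} exists and lies in $S(a)$ for every starting point.
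\end{theorem}

\begin{theorem}\label{thm:baire}
For any compact convex sets $C_1,\dots,C_m\subseteq\R^n$ there is a residual set of $a\in\HH^m$ for which, from every starting point,
\begin{itemize}
\item[(i)] the limit \eqref{eq:A} exists and lies in $S(a)$;
\item[(ii)] if $n\leq3$, so does the limit \eqref{eq:B}, for all admissible sequences.
\end{itemize}
However, there are three compact convex sets in $\R^3$ such that, for almost every $a$ near $0$, the limit \eqref{eq:A} exists for no starting point.
\end{theorem}

Thus, for a convex admissible sequence, a small translation can always repair \eqref{eq:B} if and only if $\lambda_k=O(k^{-1/3})$. When $\sum\lambda_k^3<\infty$, Theorem~\ref{thm:ae} follows for every $a$ from the usual quasi-Fej\'er argument, since a loop commits an error $O(\lambda_k^3)$, as is known for incremental gradient methods \cite{MKR}. Its content is the borderline case, where the exceptional null set can be nonempty (Remark~\ref{rem:null}).

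By Theorem~\ref{thm:baire}(i), oscillating cycles cannot be used to prove Theorem~\ref{thm:open}. The following example motivates the mechanism that replaces them.

\begin{example}\label{ex:bead}
A rod in the plane has centre $(0,\alpha(t))$ and direction $e(t)=(\sqrt{1-\beta(t)^2},\beta(t))$. A bead $x=(0,\alpha)+se$ on the rod is only pushed orthogonally to it, as in Moreau's sweeping process \cite{Mor}. Then $\langle\dot x,e\rangle=0$, that is, $\dot s=-\beta\dot\alpha$. For $\alpha=A\cos\omega t$ and $\beta=A\sin\omega t$ the bead advances by $\pi A^2$ in each period. Hence an arbitrarily small vibration carries it from one end of the rod to the other. This is the classical area effect behind the Prytz planimeter \cite{Foo}. For us the rod will be $\Fix R_a^\eps$ and the bead will be $v_k$.
\end{example}

We describe the sets in \S\ref{sec:ex}. In \S\ref{sec:red} we show, for arbitrary sets, that relaxation acts exactly as a further translation, and in \S\ref{sec:cyc} we apply this to the example. The three theorems are proved in \S\ref{sec:p1}, \S\ref{sec:p2} and \S\ref{sec:p3}.

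\section{The counterexample}\label{sec:ex}

We keep from \cite{CRW} the planar configuration of two points and a disc, and the idea of lifting the circle to varying heights. Write $x=(x',x'')\in\R^2\times\R^d$ for the horizontal and vertical parts of a point, and let $\nu(t)=(\cos t,\sin t)$. Let $K:[0,2\pi]\rightrightarrows\R^d$ have closed graph and nonempty convex values, contained in the ball of radius $2$ about $0$. With $B\subseteq\R^d$ the closed ball of radius $3$ about $0$, put
\begin{equation}\label{eq:sets}
\begin{gathered}
C_1=\{(-2,2)\}\times B,\qquad C_2=\{(2,2)\}\times B,\\
C_3=\co\{(\nu(t),z)\,|\,t\in[0,2\pi],\ z\in K(t)\}.
\end{gathered}
\end{equation}
These sets are compact and convex. For Theorem~\ref{thm:open} we take $d=2$ and the rods of Example~\ref{ex:bead},
\begin{equation}\label{eq:rods}
K(t)=\{(0,\alpha(t))+s\,e(t)\,|\,-1\leq s\leq1\},\qquad e=\big(\sqrt{1-\beta^2},\beta\big),
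\end{equation}
where $\alpha,\beta:[0,2\pi]\to[-\frac14,\frac14]$ are lacunary series
$$
\alpha(t)=\sum_{j\geq1}A_j\cos\omega_jt,\qquad \beta(t)=\sum_{j\geq1}(-1)^jA_j\sin\omega_jt .
$$
The amplitudes and frequencies are chosen in \S\ref{sec:p1}. The continuity of $K$ will make the cycles converge, while the $j$-th vibration will drive $v_k$ towards the end $s=(-1)^j$ of the rod. The vibrations are present at every angle $t$, so a small translation cannot avoid them.

\section{Reduction to least squares problems}\label{sec:red}

In this section the compact convex sets $C_i$ are arbitrary. The functions $f_i=\frac12d(\cdot,C_i)^2$ are convex, and $\nabla f_i=\mathrm{Id}-\Pi_{C_i}$ is firmly nonexpansive. The map $S$ is locally bounded and has closed graph and nonempty convex values. For $b\in\HH^m$ and $z\in S(b)$ we define the \emph{gaps} and the \emph{residual}
$$
g_i(b)=\nabla f_i(z-b_i),\qquad \rho(x,b)=\big(F(x,b)-F(z,b)\big)^{1/2}.
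$$
Since $\sum_ig_i(b)=0$, the convex functions
$$
\varphi_i(x)=f_i(x-b_i)-f_i(z-b_i)-\langle g_i(b),x-z\rangle
$$
satisfy $\sum_i\varphi_i=\rho(\cdot,b)^2$. Expanding the squares gives
\begin{equation}\label{eq:breg}
\varphi_i(x)=\tfrac12\|\nabla\varphi_i(x)\|^2+\langle g_i(b),\Pi_{C_i}(z-b_i)-\Pi_{C_i}(x-b_i)\rangle ,
\end{equation}
where the last term is nonnegative. In particular $\sum_i\|\nabla\varphi_i(x)\|^2\leq2\rho(x,b)^2$.

\begin{proposition}\label{prop:lip}
The vector $g(b)=(g_1(b),\dots,g_m(b))$ does not depend on $z$. Both $g$ and $\rho(x,\cdot)$ are $1$-Lipschitz on $\HH^m$.
\end{proposition}

\begin{proof}
Let $g,\tilde g$ be computed from $z\in S(b)$ and $\tilde z\in S(b+h)$. Firm nonexpansiveness gives
$$
\|\tilde g-g\|^2\leq\sum_i\langle\tilde g_i-g_i,\tilde z-z-h_i\rangle=-\langle\tilde g-g,h\rangle ,
$$
which proves the assertions on $g$. By convexity $F(\tilde z,b+h)\geq F(z,b)-\langle g,h\rangle$, while $F(x,b+h)\leq F(x,b)-\sum_i\langle\nabla f_i(x-b_i),h_i\rangle+\frac12\|h\|^2$. Therefore
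$$
\rho(x,b+h)^2\leq\rho(x,b)^2-\sum_i\langle\nabla\varphi_i(x),h_i\rangle+\tfrac12\|h\|^2\leq(\rho(x,b)+\|h\|)^2 .
$$
\end{proof}

Let $(Lg)_i=\sum_{l<i}g_l$, so that $\|L\|\leq m$, and let $\eps_*=1/(16m)$. For $0\leq\eps\leq\eps_*$ the contraction principle gives a unique solution $b=b(a,\eps)$ of
\begin{equation}\label{eq:shift}
b=a+\eps Lg(b).
\end{equation}
It is continuous in $(a,\eps)$, and $b(a,0)=a$. For $a$ in a bounded set there is $\kappa\geq1$ with
\begin{equation}\label{eq:kappa}
\|b(a,\eps)-b(a,\tilde\eps)\|\leq\kappa|\eps-\tilde\eps| .
\end{equation}

The next proof shifts the iterates by partial sums of gradients, a device of \cite{MKR}. There the gradients are taken at a solution of the original problem. The implicit choice \eqref{eq:shift} leaves no additive error. For $\eps=1$, a related description of the fixed points by translated sets is given in \cite{ABRW}.

\begin{proposition}\label{prop:loop}
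Let $0<\eps\leq\eps_*$, $b=b(a,\eps)$ and $x^+=R_a^\eps x$. Then $\Fix R^\eps_a=S(b)$, and for all $x,y\in\HH$
\begin{align}
\|x^+-y\|^2&\leq\|x-y\|^2-\eps\rho(x,b)^2+2\eps\rho(y,b)^2,\label{eq:fejer}\\
\rho(x^+,b)^2&\leq(1+8m^3\eps^3)\rho(x,b)^2-\tfrac1{2\eps}\|x^+-x\|^2.\label{eq:descent}
\end{align}
\end{proposition}

\begin{proof}
Let $u_0=x$ and $u_i=u_{i-1}-\eps\nabla f_i(u_{i-1}-a_i)$, so that $u_m=x^+$. Put $\xi_i=u_i+\eps\sum_{l\leq i}g_l(b)$. By \eqref{eq:shift} we have $u_{i-1}-a_i=\xi_{i-1}-b_i$, and hence
$$
\xi_0=x,\qquad \xi_i=\xi_{i-1}-\eps\nabla\varphi_i(\xi_{i-1}),\qquad \xi_m=x^+ .
$$
Write $\rho=\rho(x,b)$ and $\Gamma=\sum_i\|\nabla\varphi_i(\xi_{i-1})\|$. As $\|\xi_i-x\|\leq\eps\Gamma$, we get $\Gamma\leq\sqrt{2m}\,\rho+m\eps\Gamma$, so $\Gamma\leq\sqrt{8m}\,\rho$. Convexity gives
$$
\|\xi_i-y\|^2\leq\|\xi_{i-1}-y\|^2-2\eps\big(\varphi_i(\xi_{i-1})-\varphi_i(y)\big)+\eps^2\|\nabla\varphi_i(\xi_{i-1})\|^2
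$$
and $\varphi_i(\xi_{i-1})\geq\varphi_i(x)-\eps\Gamma\|\nabla\varphi_i(x)\|$. Summing over $i$,
$$
\|x^+-y\|^2\leq\|x-y\|^2-2\eps\rho^2+2\eps\rho(y,b)^2+16m\eps^2\rho^2,
$$
which implies \eqref{eq:fejer}. Next, $\Delta=x^+-x$ satisfies $\|\Delta/\eps+\sum_i\nabla\varphi_i(x)\|\leq m\eps\Gamma$. The gradient of $\sum_i\varphi_i$ is $m$-Lipschitz, so
$$
\rho(x^+,b)^2\leq\rho^2-\frac{\|\Delta\|^2}{\eps}+m\eps\Gamma\|\Delta\|+\frac m2\|\Delta\|^2\leq\rho^2-\frac{\|\Delta\|^2}{2\eps}+m^2\eps^3\Gamma^2 ,
$$
which implies \eqref{eq:descent}. Finally, $\rho=0$ gives $\Gamma=0$ and $x^+=x$. Conversely, if $x^+=x$, then \eqref{eq:fejer} with $y\in S(b)$ gives $\rho=0$.
\end{proof}

It is convenient to keep the parameter fixed during each loop. Given an admissible $(\lambda_k)$, set $\eps_k=\lambda_{km+1}$. This sequence is admissible, it is convex if $(\lambda_k)$ is, and $k\eps_k^3$ is bounded exactly when $k\lambda_k^3$ is. An \emph{orbit} is a sequence
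$$
x_{k+1}=R_a^{\eps_k}x_k,\qquad k\geq k_0,
$$
with any initial point and any $k_0$ such that $\eps_{k_0}\leq\eps_*$. We write $\rho_k=\rho(x_k,b(a,\eps_k))$. Orbits, and likewise $(v_k)$, never leave a ball that contains the initial point and the sets $C_i+a_i$. We say that an orbit \emph{tracks} $z\in S(a)$ if there are points $y_k\to z$ with
$$
\sum_k\|y_{k+1}-y_k\|<\infty\quad\text{and}\quad\sum_k\big(\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2\big)_+<\infty .
$$

\begin{proposition}\label{prop:orbits}
Fix $a\in\HH^m$ and an admissible sequence.
\begin{itemize}
\item[(i)] Every orbit satisfies $d(x_k,S(a))\to0$.
\item[(ii)] An orbit that tracks a dense subset of $S(a)$ converges.
\item[(iii)] If all orbits converge, then \eqref{eq:B} exists and lies in $S(a)$ for every starting point. If every orbit has two cluster points at distance at least $\frac12$, then \eqref{eq:B} exists for no starting point.
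\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $d_k=d(x_k,S(a))$. Taking $y=\Pi_{S(a)}(x_k)$ in \eqref{eq:fejer} gives
$d_{k+1}^2\leq d_k^2-\eps_k\rho_k^2+2\kappa^2\eps_k^3$, where $\rho_k\geq\rho(x_k,a)-\kappa\eps_k$. Given $\eta>0$, there is thus $c>0$ such that, for large $k$, $d_k\geq\eta$ implies $d_{k+1}^2\leq d_k^2-c\,\eps_k$. Since $\sum\eps_k=\infty$ and always $d_{k+1}^2\leq d_k^2+o(1)$, we obtain $\limsup d_k\leq\eta$.

(ii) If $z$ is tracked, the positive increments of $\|x_k-y_k\|^2$ are summable, so $\|x_k-z\|$ converges. By density this holds for all $z\in S(a)$. By (i) we may take for $z$ a cluster point of the orbit.

(iii) Compare $(v_{km})$ with the orbit that starts at $x_{k_0}=v_{k_0m}$. Let $D$ be the diameter of a ball containing $v_0$ and the sets. Replacing $\lambda_{km+i}$ by $\eps_k$ changes a step by at most $D(\eps_k-\eps_{k+1})$, and the steps are nonexpansive. Hence $\|v_{km}-x_k\|\leq mD\eps_{k_0}$ for all $k\geq k_0$. Both assertions follow, because $k_0$ is arbitrarily large and $v_{k+1}-v_k\to0$.
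\end{proof}

\section{Cycles of the lifted sets}\label{sec:cyc}

We return to the sets \eqref{eq:sets}. For $\|b\|\leq\frac1{10}$ let
$$
c(b)=(0,2)+\tfrac12(b_1'+b_2')-b_3',\qquad \gamma(b)=\tfrac23(\|c(b)\|-1)>\tfrac12,
$$
and let $t(b)\in[\frac\pi4,\frac{3\pi}4]$ be the polar angle of $c(b)$.

\begin{proposition}\label{prop:lift}
Let $\|b\|\leq\frac1{10}$, $t=t(b)$ and $\gamma=\gamma(b)$. Then
\begin{equation}\label{eq:S}
S(b)=b_3+\{(1+\gamma)\nu(t)\}\times K(t).
\end{equation}
If $d(z,K(t))\leq\Lambda|s-t|$ for all $s$ and all $z\in K(s)$, then, with an absolute constant $M$,
\begin{equation}\label{eq:eb}
d(x,S(b))\leq M(1+\Lambda)\rho(x,b)\qquad\text{for all }x .
\end{equation}
\end{proposition}

\begin{proof}
The value $F(x,b)$ is at least the planar least squares objective at $x'$, for the two translated points and the translated unit disc. In terms of $y=x'-b_3'$ this objective is $\|y-c(b)\|^2+\frac12(\|y\|-1)_+^2$ plus a constant. Its only minimiser is $y=(1+\gamma)\nu(t)$. For this $x'$ the two objectives agree if and only if $x''-b_1''\in B$, $x''-b_2''\in B$ and $(\nu(t),x''-b_3'')\in C_3$. Since $\nu(t)$ is an extreme point of the disc, the last condition means $x''-b_3''\in K(t)$, and it implies the other two. This proves \eqref{eq:S}, and shows that $g_3(b)=(\gamma\nu(t),0)$.

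Write $w=\Pi_{C_3}(x-b_3)$ as a convex combination $\sum_l\mu_l(\nu(s_l),z_l)$ with $z_l\in K(s_l)$. By \eqref{eq:breg},
$$
\tfrac12\|x-b_3-g_3(b)-w\|^2+\gamma\sum_l\mu_l\big(1-\cos(s_l-t)\big)=\varphi_3(x)\leq\rho(x,b)^2 .
$$
As $|s_l-t|\leq\frac{7\pi}4$, it follows that $\sum_l\mu_l|s_l-t|\leq M\rho(x,b)$. So $w$ is within $M(1+\Lambda)\rho(x,b)$ of the convex set $\{\nu(t)\}\times K(t)=S(b)-b_3-g_3(b)$, and \eqref{eq:eb} follows.
\end{proof}

The proof shows that the gaps are horizontal, smooth in $b$ and independent of $K$. By the implicit function theorem $b(a,\eps)$ is smooth near $(0,0)$ and independent of $K$. It has the same vertical parts as $a$. Set
$$
\tau_a(\eps)=t(b(a,\eps)).
$$
At $b=0$ we have $g_1'=(2,-\frac13)$ and $g_3'=(0,\frac23)$, and $Lg=(0,g_1,-g_3)$. Hence $c(b(0,\eps))=(0,2)+\eps(1,\frac12)+O(\eps^2)$ and $\frac{d\tau_0}{d\eps}(0)=-\frac12$. We may therefore fix a closed ball $U$ centred at $0$ and a number $\bar\eps\in(0,\eps_*]$, both independent of $K$, such that
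\begin{equation}\label{eq:turn}
\|b(a,\eps)\|\leq\frac1{10},\qquad -1\leq\frac{d\tau_a}{d\eps}\leq-\frac14\qquad\text{for }a\in U,\ 0\leq\eps\leq\bar\eps .
\end{equation}
Thus $\Fix R_a^\eps$ is a translate of $K(\tau_a(\eps))$, and the angle $\tau_a(\eps)$ increases to $t(a)$ as $\eps\downarrow0$.

We now make Example~\ref{ex:bead} rigorous for one vibration. Let $\zeta(x)$ denote the first vertical coordinate of $x\in\R^2\times\R^2$. Let $X$ be the closed ball of radius $10$ about the origin, which contains all the translated sets in its interior.

\begin{proposition}\label{prop:ratchet}
Let $(\lambda_k)$ be as in Theorem~\ref{thm:open}. Let $A\in(0,\frac14]$ and $\sigma\in\{-1,1\}$, and let $\alpha_0,\beta_0$ be smooth with $|\alpha_0|,|\beta_0|\leq\frac14-A$. There exist $\omega>0$ and integers $k_1\leq k_3$, with $k_1$ as large as we please, such that the sets given by \eqref{eq:sets}, \eqref{eq:rods} and
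$$
\alpha=\alpha_0+A\cos\omega t,\qquad\beta=\beta_0+\sigma A\sin\omega t
$$
have the following property. For every $a\in U$ and every orbit with $x_{k_1}\in X$, there is $k\in[k_1,k_3]$ with $\sigma\zeta(x_k)\geq\frac13$.
\end{proposition}

\begin{proof}
The numbers $\delta_k=(\eps_k-\eps_{k+1})/\eps_k^4$ are eventually positive, by convexity. Their lower limit is $0$, since otherwise $\eps_{k+1}^{-3}-\eps_k^{-3}\geq3\delta_k$ would give $\eps_k=O(k^{-1/3})$. We can thus choose a large $k_1$ for which both $r=\eps_{k_1}$ and $\eta=\delta_{k_1}^{1/3}$ are as small as needed below. By convexity,
\begin{equation}\label{eq:mesh}
\eps_k-\eps_{k+1}\leq\eta^3r^4\qquad\text{for }k\geq k_1 .
\end{equation}
Put $\omega=400/(A^2r)$. Let $k_2$ be the first index with $\eps_k\leq\frac34r$, and $k_3$ the last one with $\eps_k\geq\frac12r$. In this proof $M$ denotes constants that depend only on $\alpha_0,\beta_0$ and $A$.

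By \eqref{eq:S}, the set $\Fix R_a^\eps$ consists of the points
$$
y(s,\eps)=b_3+\big((1+\gamma(b))\nu(t),\ (0,\alpha(t))+s\,e(t)\big),\qquad |s|\leq1,
$$
where $b=b(a,\eps)$ and $t=\tau_a(\eps)$. We have $\|\partial_\eps y\|\leq M/r$, and \eqref{eq:eb} holds with $\Lambda=M/r$.

We first show that the orbit follows the rod:
\begin{equation}\label{eq:follow}
d(x_k,\Fix R_a^{\eps_k})\leq M\eta\qquad\text{for }k_2\leq k\leq k_3 .
\end{equation}
Apply \eqref{eq:fejer} with $y=y(0,\eps_k)$ and sum over $k_1\leq k\leq k_3$. These points travel a total distance at most $M$, so $\sum_{k=k_1}^{k_3}\eps_k\rho_k^2\leq M$. Fix $k\in[k_2,k_3]$. By \eqref{eq:mesh}, and since we may assume $\eta\leq\frac14$, at least $\eta^{-2}r^{-3}$ indices $l\in[k_1,k]$ satisfy $\eps_l\leq\eps_k+\eta r$. One of them must have $\rho_l\leq M\eta r$. Then \eqref{eq:eb} gives $\|x_l-y(s,\eps_l)\|\leq M\eta$ for some $s$. Each $R_a^\eps$ is nonexpansive and fixes $y(s,\eps)$, whence
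$$
\|x_k-y(s,\eps_k)\|\leq M\eta+\tfrac Mr(\eps_l-\eps_k)\leq 2M\eta .
$$
This proves \eqref{eq:follow}.

Next consider the end of the rod $q_k=y(\sigma,\eps_k)$, and let $D_k=\|q_k-x_k\|$ and $t_k=\tau_a(\eps_k)$. Since $\sigma\zeta(q_k)\geq\frac{\sqrt{15}}4-\frac1{10}>\frac56$, it suffices to find $k$ with $D_k<\frac12$. Suppose that $D_k\geq\frac12$ throughout $[k_2,k_3]$. By \eqref{eq:follow}, the unit vector $n_k=(q_k-x_k)/D_k$ is then within $M\eta$ of the vertical vector $(0,\sigma e(t_k))$. Also, $\|q_k-x_{k+1}\|\leq D_k$ yields
$$
D_{k+1}=\langle n_{k+1},q_{k+1}-x_{k+1}\rangle\leq D_k+\langle n_{k+1},q_{k+1}-q_k\rangle .
$$
By \eqref{eq:mesh} the vector $e(t)$ varies by at most $M\eta$ on $[t_k,t_{k+1}]$. The curve $y(\sigma,\cdot)$ has length at most $M$ over $[r/2,r]$. The $t$-derivative of its vertical part is $(0,\dot\alpha)+\sigma\dot e$, whose scalar product with $e$ is $\beta\dot\alpha$. Summing, we get
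\begin{equation}\label{eq:area}
D_{k_3}\leq D_{k_2}+\sigma\int_T\beta\dot\alpha\,dt+M\eta,\qquad T=[t_{k_2},t_{k_3}] .
\end{equation}
By \eqref{eq:turn} and \eqref{eq:mesh}, $r/20\leq|T|\leq r$. Now
$$
\sigma\int_T\beta\dot\alpha\,dt=\sigma\int_T\beta\dot\alpha_0\,dt+\sigma A\int_T\beta_0\,d(\cos\omega t)-A^2\omega\int_T\sin^2\omega t\,dt .
$$
The first term is at most $Mr$. Integration by parts bounds the second by $\frac18+Mr$. The third is at most $-\frac12A^2\omega|T|+\frac12A^2\leq-10+\frac1{32}$. Since $D_{k_2}\leq2+M\eta$ by \eqref{eq:follow}, inequality \eqref{eq:area} gives $D_{k_3}\leq-7+M(r+\eta)$. This is impossible when $r$ and $\eta$ are small.
\end{proof}

\section{Proof of Theorem~\ref{thm:open}}\label{sec:p1}

Start with $\alpha_0=\beta_0=0$. At stage $j\geq1$ apply Proposition~\ref{prop:ratchet} to $\alpha_{j-1},\beta_{j-1}$, with $\sigma=(-1)^j$, $k_1\geq j$ and an amplitude $A_j\leq2^{-j-2}$. Call the resulting functions $\alpha_j,\beta_j$.

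The conclusion of stage $j$ survives a small uniform change of these functions. Indeed, $C_3$ depends continuously on $(\alpha,\beta)$ in the Hausdorff distance $d_H$, and the variational inequality for projections gives
$$
\|\Pi_C(x)-\Pi_{\tilde C}(x)\|^2\leq d_H(C,\tilde C)\big(d(x,C)+d(x,\tilde C)\big).
$$
Only finitely many nonexpansive steps are involved, all within $X$. So there is $\theta_j>0$ such that the conclusion holds, with $\frac14$ in place of $\frac13$, for all continuous $\alpha,\beta$ with values in $[-\frac14,\frac14]$ that are within $\theta_j$ of $\alpha_j,\beta_j$. This is uniform in $a\in U$ and $x_{k_1}\in X$. At every later stage $i>j$ we require in addition $A_i\leq2^{-i}\theta_j$.

Let $\alpha,\beta$ be the uniform limits, and consider the corresponding sets and any $a\in U$. By Proposition~\ref{prop:orbits}(i), every orbit eventually lies in $X$. It therefore satisfies each of $\zeta(x_k)\geq\frac14$ and $\zeta(x_k)\leq-\frac14$ infinitely often. By Proposition~\ref{prop:orbits}(iii), the limit \eqref{eq:B} exists for no starting point.

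On the other hand, $K$ is continuous. By Proposition~\ref{prop:loop} and \eqref{eq:S}, the sets $\Fix R_a^\eps=S(b(a,\eps))$ converge to $S(a)$ in the Hausdorff distance, which gives \eqref{eq:stab}. \qed

\section{Proof of Theorem~\ref{thm:ae}}\label{sec:p2}

The sets are again arbitrary. We restrict $a$ to an arbitrary ball $V\subseteq\HH^m$, fix $\kappa$ as in \eqref{eq:kappa}, and let $V'$ be a ball containing all the corresponding $b(a,\eps)$. We must exclude a drift as in Proposition~\ref{prop:ratchet} without any information on the regularity of $S$. To do so we replace $S(b)$ by the compact convex sets
$$
S(b,h)=\{x\,|\,\rho(x,b)\leq h\},
$$
which satisfy $S(b,h)\subseteq S(\tilde b,h+\|b-\tilde b\|)$ by Proposition~\ref{prop:lip}.

The Steiner points of nested convex sets travel a finite distance \cite[Theorem 2.1]{BKLLS}. We need a localised version of this fact. Fix a smooth, compactly supported probability density $\psi$ on $\HH$. For a nonempty compact convex set $Q$ put
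$$
p(Q)=\int\Pi_Q(x)\psi(x)\,dx\in Q,\qquad W(Q)=\tfrac12\int d(x,Q)^2\|\nabla\psi(x)\|\,dx .
$$
Since $\Pi_Q=\mathrm{Id}-\nabla\frac12d(\cdot,Q)^2$, integration by parts gives
\begin{equation}\label{eq:steiner}
\|p(Q)-p(\tilde Q)\|\leq W(Q)-W(\tilde Q)\qquad\text{whenever }Q\subseteq\tilde Q .
\end{equation}
Choose $M_0>0$ with $W(S(b,h))\leq M_0$ for all $b\in V'$ and $h\geq0$. By Fatou's lemma $W(S(\cdot,h))$ is lower semicontinuous, hence Borel. Below, $M$ denotes constants that depend only on the sets, the sequence, $V$ and $\psi$.

For $r=2^{-j}\leq\eps_*$ let $I_j=(r/2,r]$, and define a measure on $I_j$ by
$$
\mu_j(J)=2^j|J|+\sum_{k:\,\eps_k\in J}\eps_k^3 .
$$
The hypothesis $\eps_k=O(k^{-1/3})$ enters only through the bound $\mu_j(I_j)\leq M$.

Consider the half-open dyadic subintervals $J$ of $I_j$. Write $|J|=\theta_Jr$, so that $\theta_J\in\{\frac12,\frac14,\dots\}$. Given $a\in V$, abbreviate $b_\eps=b(a,\eps)$ and set
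$$
Q_j=S(a,2\kappa r),\qquad Q_J=S(b_{\max J},2\kappa|J|).
$$
For all $\eps\in J$ we have
\begin{equation}\label{eq:incl}
S(b_\eps,\kappa|J|)\subseteq Q_J\subseteq S(b_\eps,3\kappa|J|),\qquad Q_J\subseteq Q_j\subseteq S(b_\eps,3\kappa r).
\end{equation}
Call $J$ \emph{terminal} if
$$
W(Q_J)-W(Q_j)>3M_0\theta_J^{3/2}\qquad\text{or}\qquad\theta_J=2^{-j}.
$$
The interval $I_j$ itself is not terminal. The maximal terminal intervals form a finite partition $\mathcal P_j$ of $I_j$, which depends on $a$. The next proof averages over $a$, in the manner of the Marcinkiewicz integral \cite[Chapter I]{Ste}.

\begin{proposition}\label{prop:pack}
For almost every $a\in V$ we have $\sum_j\sum_{J\in\mathcal P_j}\theta_J^{7/4}\mu_j(J)<\infty$.
\end{proposition}

\begin{proof}
The intervals with $\theta_J=2^{-j}$ contribute at most $M\sum_j2^{-7j/4}$. To treat the others, let
$$
H_{j,l}(b)=W(S(b,\kappa2^{-j-l}))-W(S(b,\kappa2^{2-j}))\geq0 .
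$$
Telescoping gives $\sum_jH_{j,l}\leq(l+2)M_0$ on $V'$. If $J\in\mathcal P_j$ and $\theta_J=2^{-l}$ with $l<j$, then \eqref{eq:incl} gives $3M_0\theta_J^{3/2}\leq H_{j,l}(b_\eps)$ for all $\eps\in J$. These intervals therefore contribute at most $Z(a)/(3M_0)$, where
$$
Z(a)=\sum_{l\geq1}2^{-l/4}\sum_j\int_{I_j}H_{j,l}(b(a,\eps))\,d\mu_j(\eps).
$$
For fixed $\eps$, the map $a\mapsto b(a,\eps)$ has the $2$-Lipschitz inverse $b\mapsto b-\eps Lg(b)$. Hence $\int_VH_{j,l}(b(a,\eps))\,da\leq2^{nm}\int_{V'}H_{j,l}(b)\,db$. The measures $\mu_j$ do not depend on $a$, so Tonelli's theorem yields
$$
\int_VZ(a)\,da\leq M\sum_{l\geq1}2^{-l/4}\int_{V'}\sum_jH_{j,l}(b)\,db\leq M\sum_{l\geq1}(l+2)2^{-l/4}<\infty .
$$
\end{proof}

\begin{proposition}\label{prop:block}
Let $a\in V$ and $p_j=p(Q_j)$. For every orbit and every $J\in\mathcal P_j$,
$$
\sum_{k:\,\eps_k\in J}\big(\|x_{k+1}-p_j\|^2-\|x_k-p_j\|^2\big)_+\leq M\theta_J^{7/4}\mu_j(J).
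$$
\end{proposition}

\begin{proof}
Write $\theta=\theta_J$, $h=|J|=\theta r$ and $\Delta_k=x_{k+1}-x_k$. The indices with $\eps_k\in J$ are consecutive, and we consider only these. Call $k$ \emph{low} if $\rho_k<5\kappa r$. By \eqref{eq:incl} we have $\rho(p_j,b_{\eps_k})\leq3\kappa r$, so \eqref{eq:fejer} shows that only low indices contribute to the sum.

Let $\hat J$ be the dyadic parent of $J$, and let $y=p(Q_{\hat J})$. As $\hat J$ is not terminal, \eqref{eq:steiner} gives $\|y-p_j\|\leq M\theta^{3/2}$. Moreover $\rho(y,b_{\eps_k})\leq6\kappa h$ by \eqref{eq:incl}. Using \eqref{eq:fejer} and then Young's inequality,
\begin{align}
\|x_{k+1}-p_j\|^2-\|x_k-p_j\|^2&=\|x_{k+1}-y\|^2-\|x_k-y\|^2+2\langle\Delta_k,y-p_j\rangle\notag\\
&\leq-\eps_k\rho_k^2+M\eps_kh^2+M\theta^{3/2}\|\Delta_k\|\notag\\
&\leq M\eps_kh^2+M\theta^3E_k,\label{eq:young}
\end{align}
where
$$
E_k=\frac{\|\Delta_k\|^2}{\eps_k(\rho_k^2+h^2)} .
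$$

To sum the $E_k$ we use the function $\ell(s)=\log(\min\{s,5\kappa r\}^2+h^2)$ on $[0,\infty)$. It is $1/h$-Lipschitz, and its range has length $\log(1+25\kappa^2/\theta^2)$. Let $\rho_k^+=\rho(x_{k+1},b_{\eps_k})$. If $k$ is not low, then $\ell(\rho_k^+)\leq\ell(\rho_k)$, because the latter is the maximum of $\ell$. If $k$ is low, then \eqref{eq:descent} gives
$$
\ell(\rho_k^+)\leq\ell(\rho_k)+8m^3\eps_k^3-\tfrac12E_k .
$$
Between consecutive indices we have $\ell(\rho_{k+1})\leq\ell(\rho_k^+)+\kappa(\eps_k-\eps_{k+1})/h$, and these last terms add up to at most $\kappa$. Consequently
$$
\tfrac12\sum_{k\text{ low}}E_k\leq\log(1+25\kappa^2/\theta^2)+8m^3\mu_j(I_j)+\kappa\leq M\theta^{-1/4}.
$$
Since $h\leq2\theta\eps_k$, summing \eqref{eq:young} gives the bound $M\theta^2\sum_{\eps_k\in J}\eps_k^3+M\theta^{11/4}$. This is at most $M\theta^{7/4}\mu_j(J)$.
\end{proof}

We can now conclude. The sets $Q_j$ decrease to $S(a)$. By \eqref{eq:steiner} we have $\sum_j\|p_{j+1}-p_j\|\leq M_0$, so $p_j$ converges to some $p_\psi\in S(a)$. Put $y_k=p_j$ when $\eps_k\in I_j$. Propositions~\ref{prop:pack} and~\ref{prop:block} show that, for almost every $a\in V$, every orbit tracks $p_\psi$.

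Take one density $\psi$ supported in each ball with rational centre and radius, and discard the countably many null sets. If such a ball has radius $s$ and contains $z\in S(a)$, then $\|\Pi_{Q_j}(x)-z\|\leq\|x-z\|\leq2s$ on the support of $\psi$, so $\|p_\psi-z\|\leq2s$. The points $p_\psi$ are thus dense in $S(a)$, and the theorem follows from Proposition~\ref{prop:orbits}(ii) and (iii). \qed

\begin{remark}\label{rem:null}
The null set cannot be dispensed with. In \eqref{eq:sets} take $d=1$, with $K(t)=\{\sin\log(\frac\pi2-t)\}$ for $t<\frac\pi2$ and $K(t)=[-1,1]$ otherwise. Let $a=0$ and $\lambda_{3k+i}=(k+1)^{-1/3}$ for $i=1,2,3$, and suppose that $x_k=v_{3k}$ converges. Fix a small $\eta>0$. Sum \eqref{eq:fejer} over the indices with $(1-\eta)r<\eps_k\leq r$, using one point $y\in S(b(0,r))$. As $r\to0$ this gives $\sum\eps_k\rho_k^2\leq o(1)+2\kappa^2\eta^2r^2\sum\eps_k$, where $\sum\eps_k\geq\eta/r^2$. So one of these indices has $\rho_k\leq2\kappa\eta r$. By \eqref{eq:eb} with $\Lambda=O(1/r)$, the height of $x_k$ is then within $O(\eta)$ of $\sin\log(\frac\pi2-\tau_0(r))$. This holds for all small $r$, which contradicts convergence.
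\end{remark}

\section{Proof of Theorem~\ref{thm:baire}}\label{sec:p3}

For (i) we use the classical argument of Fort \cite{For}. For each $z$ the function $d(z,S(\cdot))$ is lower semicontinuous, so its points of continuity form a residual set. Let $\mathcal G$ be the intersection of these sets over $z\in\mathbb Q^n$. If $a\in\mathcal G$, then $d(z,S(\cdot))$ is continuous at $a$ for every $z\in\HH$. Since $\Fix R_a^\eps=S(b(a,\eps))$ and $b(a,\eps)\to a$, condition \eqref{eq:stab} holds. This proves (i).

For (ii), the rank of $\{g_1(b),\dots,g_m(b)\}$ and the size of $\mathcal I(b)=\{i\,|\,g_i(b)\neq0\}$ are bounded, integer valued and lower semicontinuous. Hence the rank and the set $\mathcal I(b)$ are locally constant on a dense open set. Let $a\in\mathcal G$ lie in this set. By Proposition~\ref{prop:orbits} we may assume that $S(a)$ is not a singleton. It then suffices to find, for each $z$ in the relative interior of $S(a)$, a Lipschitz curve $y(\eps)\in S(b(a,\eps))$, defined for small $\eps\geq0$, with $y(0)=z$. Indeed, every orbit then tracks $z$, with $y_k=y(\eps_k)$.

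Every $x\in S(b)$ satisfies
\begin{equation}\label{eq:planes}
\langle g_i(b),x-b_i-g_i(b)\rangle=\max_{w\in C_i}\langle g_i(b),w\rangle,\qquad i=1,\dots,m .
\end{equation}
So the rank at $a$ is at most $n-1\leq2$. If it is $0$, then $b(a,\eps)=a$ and we take $y\equiv z$.

If the rank is $2$, then $n=3$ and $S(a)$ is a segment. For $b$ near $a$, two fixed equations among \eqref{eq:planes} define a line containing $S(b)$. This line meets the plane through $z$ orthogonal to $S(a)$ in one point, which is a Lipschitz function of $b$. As $a\in\mathcal G$, the set $S(b)$ has points on both sides of the plane, so it contains this point. This gives the required curve.

If the rank is $1$, write $g_i(a)=\gamma_ie$ with $\|e\|=1$. Put $\mathcal I=\mathcal I(a)$ and $Y=(\R e)^m$. Let $S_{\mathcal I}(b)$ be the least squares set of the subfamily indexed by $\mathcal I$. For $b$ near $a$ the other gaps vanish, so
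\begin{equation}\label{eq:active}
S(b)=S_{\mathcal I}(b)\cap\bigcap_{i\notin\mathcal I}(C_i+b_i).
\end{equation}
Let $b_i=a_i+s_ie$ with $s_i$ small, and let $\bar s$ be the mean of $s_i$ over $i\in\mathcal I$. If $x\in S_{\mathcal I}(a)$ and $i\in\mathcal I$, then $x+\bar se-b_i$ lies on the same normal ray of $C_i$ as $x-a_i$. The corresponding gaps $(\gamma_i+\bar s-s_i)e$ add up to $0$. Hence $g(b)\in Y$ and $S_{\mathcal I}(a)+\bar se\subseteq S_{\mathcal I}(b)$, with equality by symmetry.

It follows that, for small $\eps$, the contraction in \eqref{eq:shift} preserves a small ball about $a$ in $a+Y$, so that $b(a,\eps)\in a+Y$. It also follows, by \eqref{eq:active}, that the graph of $S$ over this ball is convex. Take a simplex in the ball with $a$ in its interior relative to $a+Y$, and choose a point of $S$ at each vertex. Subdivide the simplex at $a$, and interpolate affinely between these points and $z$. The result is a Lipschitz selection of $S$ through $z$, which proves (ii).

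For the last assertion take $d=1$ in \eqref{eq:sets}. Let $Z_1,Z_2,\dots\subseteq[0,2\pi]$ be nonempty closed nowhere dense sets whose union has full measure, and define
$$
K=\sum_{j\geq1}4^{-j}K_j,\qquad
K_j(t)=\begin{cases}[-1,1],&t\in Z_j,\\ \{\sin(1/d(t,Z_j))\},&t\notin Z_j.\end{cases}
$$
Each $K_j$ has closed graph and the series converges uniformly, so $K$ has closed graph. The map $a\mapsto t(a)$ is a submersion. Hence $t_0=t(a)$ belongs to some $Z_j$ for almost every $a\in U$. Fix such an $a$, and take the least such $j$.

Near $t_0$ the sum of the first $j-1$ terms is a continuous single-valued function $\chi$. The function $d(\cdot,Z_j)$ vanishes at $t_0$ but not on any interval, so it takes all small positive values on every interval $(t_0-\delta,t_0)$. For each choice of sign there are therefore points $t\uparrow t_0$ with $K_j(t)=\{\pm1\}$, and at these points
$$
K(t)\subseteq\chi(t)\pm4^{-j}+\tfrac13[-4^{-j},4^{-j}] .
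$$
By \eqref{eq:turn} they are of the form $\tau_a(\eps)$ with $\eps\downarrow0$. The height of $u^\eps$ lies in $a_3''+K(\tau_a(\eps))$, so its upper and lower limits differ by at least $\frac43\,4^{-j}$, whatever the starting point. \qed

\end{document}
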